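# Sharp Approximation Limits for Robust Relay Beamforming with a Norm-Bounded Source-Relay Channel Error

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study the two-hop robust relay beamforming problem of Gong, Wu, So, and Huang. In this problem, the source-relay channel lies in a Euclidean ball, and the relay-destination channel enters the signal-to-noise ratio (SNR) through its second-order moment. We prove that the optimal worst-case SNR is NP-hard to approximate within any constant factor, even without interference constraints. We then let the SNR be guaranteed only on a ball whose radius is reduced by a factor $\beta<1$, and determine exactly which fraction of the original optimum becomes attainable. For general monotone constraints on the relay gains, the fraction is $\pi/4$ up to $\beta=\sqrt\pi/2$ and then follows an explicit curve that vanishes like $12(1-\beta)$. For a single linear budget, it is $1$ up to $\beta=1/\sqrt2$ and vanishes like $1/\ln\frac1{1-\beta}$. Each curve is the exact worst-case accuracy of semidefinite relaxation and is NP-hard to exceed by any fixed margin. When the constraints are given by linear matrix inequalities, each curve can be approached in randomized polynomial time. At the full radius, the relaxation gap is at most linear in the number of relays that the error can silence, and this order is attained with equal first-hop gains.

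**Index Terms** – Robust beamforming, relay network, semidefinite relaxation, hardness of approximation

## I. INTRODUCTION

Single-antenna devices can serve a distant receiver by amplifying and forwarding a common signal with coordinated weights. The weights must be chosen from imperfect estimates of both hops. In a device-to-device (D2D) network, they must also limit the interference at the cellular user equipment (CUE).

Gong, Wu, So, and Huang [1] formulated this task with a unimodal moment model for the second hop and a norm-bounded error for the first. Their method applies semidefinite relaxation (SDR) and then extracts a beamformer by eigen-decomposition or Gaussian randomization. It works well in their three-relay experiments, but no approximation ratio is proved. We ask how well this method, or any efficient replacement, can perform.

Three lines of earlier work are relevant. In *statistical relay beamforming*, both hops are described by second-order moments. One linear budget then gives an eigenvalue problem [2], and SDR is exact under individual budgets for up to three relays [3]. In *worst-case and outage-constrained relay beamforming*, the main tools are the $\mathcal S$-lemma, polynomial optimization, and tail inequalities [4]–[6]. The analysis in [6] compares two safe approximations with each other, rather than with the optimum. In the *approximation theory of SDR*, a positive semidefinite form can be maximized over unit-modulus vectors within the factor $\pi/4$ [7]–[9]. Briët, Regev, and Saket [10] showed that this factor is NP-hard to improve, and [11] extended their reduction to $p\to q$ norms. With many quadratic lower-bound constraints, the SDR gap is linear in their number [12]. We know of no earlier result that determines the approximability of the two-hop problem in [1].

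That problem has only one SNR constraint, which the $\mathcal S$-lemma handles exactly. One might therefore expect the factor $\pi/4$ to survive the first-hop error. We show that it does not, and we find what replaces it. Our contributions are the following.

1) *No constant factor:* The problem in [1] is NP-hard to approximate within any constant. This holds without any CUE and under any fixed positive bound on the normalized channel error (Proposition 6).

2) *The exact radius-SNR trade-off:* We keep all power and interference constraints and shrink only the ball on which the SNR is guaranteed. We compute the best attainable fraction of the optimum, both for general monotone constraints and for one linear budget. A rounding scheme, a gap example, and an NP-hardness proof meet at every point of both curves (Theorem 1). The rounding scheme is efficient when the constraints are given by linear matrix inequalities (LMIs).

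3) *The gap at the full radius:* If the error can silence at most $m$ relays, SDR overestimates the optimum by a factor of at most $16(m+6)$. Linear growth occurs already with equal first-hop gains and a second-hop moment matrix of rank two. SDR is exact for three relays, the size simulated in [1], and can fail for four (Proposition 7 and Section IV-B).

Measuring an approximation by a scaling of the uncertainty set is an idea from robust optimization; see [7]. Our reduction uses the subspace and the decoding argument of [10], which builds on [13]. The new ingredients are the rounding profiles, their optimality certificates, and a coupling argument that transfers the certificates to the hard instances.

Section II describes the model. Section III presents the results, and Section IV illustrates them. Section V concludes, and the longer proofs are in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

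### A. Signal Model

There are $N$ relays with weights $\mathbf w\in\mathbb C^N$ and power gains $p_n=|w_n|^2$. The source-relay channel belongs to
$$\mathbb U_\delta=\{\mathbf h\in\mathbb C^N:\|\mathbf h-\bar{\mathbf h}\|\le\delta\}.$$
The relay-destination channel has second-order moment $\mathbf S\succeq\mathbf 0$, and all noises have unit variance. With $\circ$ denoting the Hadamard product, the worst-case SNR in [1, (20)] is
$$\gamma_\delta(\mathbf w)=\min_{\mathbf h\in\mathbb U_\delta}\frac{(\mathbf w\circ\mathbf h)^H\mathbf S(\mathbf w\circ\mathbf h)}{D(\mathbf p)},\qquad D(\mathbf p)=1+\sum_nS_{nn}p_n. \tag{1}$$
It is maximized subject to the following constraints, for all $\mathbf h\in\mathbb U_\delta$ and every CUE $k$:
$$\sum_n(1+|h_n|^2)p_n\le\bar p, \tag{2a}$$
$$\sup_{\mathbb P}\ \mathbb P\Big(\sum_n(1+|h_n|^2)p_n|z_{nk}|^2\ge\bar\phi_k\Big)\le\eta. \tag{2b}$$
The supremum is over the $\alpha$-unimodal laws of the relay-CUE channel $\mathbf z_k$ with prescribed first- and second-order moments. A law is $\alpha$-unimodal if it is the law of $U^{1/\alpha}\mathbf x$, where $U$ is uniform on $[0,1]$ and independent of the random vector $\mathbf x$.

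### B. Power Regions

The constraints (2) involve only $\mathbf p$, and they remain satisfied when an entry of $\mathbf p$ is lowered. We therefore allow any *power region*, meaning a nonempty compact set $Q\subset\mathbb R_+^N$ such that $\mathbf p\in Q$ and $\mathbf 0\le\mathbf p'\le\mathbf p$ imply $\mathbf p'\in Q$. The closure of the set defined by (2) is a power region. So is the LMI surrogate for it used in [1].

Two regions will be extremal. A *simplex* $\{\mathbf p\ge\mathbf 0:\mathbf c^T\mathbf p\le1\}$, with all $c_n>0$, describes one linear budget. A *cube* $[0,p_0]^N$ describes equal individual budgets.

A cube also arises from (2). Take $\bar{\mathbf h}=\mathbf 1$, $\eta\in(0,1)$, a common threshold $\bar\phi$, and a large $\bar p$. Let there be $N$ CUE, with CUE $k$ hearing only relay $k$ through a zero-mean, unit-variance channel. Up to closure, (2b) then reads $(1+(1+\delta)^2)p_k\le c(\alpha,\eta)\bar\phi$. The constant $c(\alpha,\eta)$ is positive by Markov's inequality. It is finite because some admissible law has no atom at zero.

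### C. Measuring Approximation Quality

Fix $\bar{\mathbf h}$, $\mathbf S$, and $Q$. The optimum and its relaxation, obtained from $\mathbf W=\mathbf w^*\mathbf w^T$, are
$$\mathrm{OPT}(\delta)=\max_{\mathbf w:\,\mathbf p\in Q}\gamma_\delta(\mathbf w),\qquad
\mathrm{SDR}(\delta)=\max_{\substack{\mathbf W\succeq\mathbf 0\\ \operatorname{diag}\mathbf W\in Q}}\ \min_{\mathbf h\in\mathbb U_\delta}\frac{\mathbf h^H(\mathbf W\circ\mathbf S)\mathbf h}{D(\operatorname{diag}\mathbf W)}.$$
For the surrogate region of [1], the second problem is the one called $(\mathrm{SUB})'$ there.

**Definition 1:** *A beamformer $\mathbf w$ is $(\beta,\Gamma)$-approximate if $\mathbf p\in Q$ and $\gamma_{\beta\delta}(\mathbf w)\ge\Gamma\cdot\mathrm{OPT}(\delta)$.*

The case $\beta=1$ is ordinary approximation. The region $Q$ does not change with $\beta$, so the CUE keep their full protection. As is customary, our algorithmic statements treat a semidefinite program (SDP) as solvable in polynomial time and ignore round-off.

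## III. ROBUST RELAY BEAMFORMING: ALGORITHMS AND LOWER BOUNDS

### A. A Reformulation without Phases

Choose $\mathbf a_1,\dots,\mathbf a_N\in\mathbb C^d$ with $S_{jn}=\mathbf a_j^H\mathbf a_n$, and define
$$\ell_\delta(\mathbf r)=\sum_n|\bar h_n|r_n-\delta\|\mathbf r\|.$$
We call a triple $(\mathbf p,\mathbf X,\mathbf r)$ *admissible* if
$$\mathbf p\in Q,\quad \mathbf X\succeq\mathbf 0,\quad \operatorname{Tr}\mathbf X\le1,\quad \mathbf r\ge\mathbf 0,\quad r_n^2\le p_n\,\mathbf a_n^H\mathbf X\mathbf a_n\ \ \forall n. \tag{3}$$

**Proposition 1:** *The maximum of $\ell_\delta(\mathbf r)/\sqrt{D(\mathbf p)}$ over admissible triples equals $\sqrt{\mathrm{SDR}(\delta)}$. With the extra condition $\operatorname{rank}\mathbf X\le1$, it equals $\sqrt{\mathrm{OPT}(\delta)}$.*

Appendix A contains the proof. When $Q$ is given by LMIs, the first maximum is a single SDP. Indeed, put $t=1/D(\mathbf p)$, $\mathbf p'=t\mathbf p$, and $\mathbf r'=\sqrt t\,\mathbf r$. The objective becomes $\ell_\delta(\mathbf r')$, and the last constraint in (3) keeps its form. The condition $\mathbf p\in Q$ becomes $\mathbf p'\in tQ$ with $t+\sum_nS_{nn}p'_n=1$.

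The reformulation also shows why rounding is difficult. Random fluctuations in $\mathbf r$ average out of the linear term of $\ell_\delta$, but they increase the penalty $\delta\|\mathbf r\|$. Suppressing them costs signal power.

### B. The Radius-SNR Trade-Off

Let $G$ be the modulus of a $\mathcal{CN}(0,1)$ variable, so that $\Pr(G>x)=e^{-x^2}$. For random variables, $\|\cdot\|_q$ denotes the $L_q$ norm.

**Definition 2 (Profiles):** *For $q\in\{2,\infty\}$, a $q$-profile is a measurable function $u\ge0$ with $\|u(G)\|_q\le1$ and $\|Gu(G)\|_2<\infty$. Put*
$$A(u)=\mathbb E[Gu(G)],\qquad B(u)=\|Gu(G)\|_2,$$
$$\Gamma_q(\beta)=\sup\{A(u)^2: u\text{ is a }q\text{-profile},\ A(u)\ge\beta B(u)\}.$$

**Proposition 2:** *Let $\beta\in(0,1)$, $\beta_\infty=\sqrt\pi/2$, and $\beta_2=1/\sqrt2$.*

*(a) If $\beta\le\beta_\infty$, then $\Gamma_\infty(\beta)=\pi/4$. Otherwise, the first equation below has a solution $\tau>0$, and any solution gives*
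$$\beta^2=\frac{\pi\operatorname{erf}(\tau)^2}{4(1-e^{-\tau^2})},\qquad \Gamma_\infty(\beta)=\frac\pi4\operatorname{erf}(\tau)^2. \tag{4}$$

*(b) If $\beta\le\beta_2$, then $\Gamma_2(\beta)=1$. Otherwise, with $J=\int_0^\infty\frac{e^{-x}}{x+s}\,dx$, the first equation below has a solution $s>0$, and any solution gives*
$$\beta^2=\frac{(1-sJ)^2}{1+s-s(2+s)J},\qquad \Gamma_2(\beta)=\frac{(1-sJ)^2}{(1+s)J-1}. \tag{5}$$

*(c) As $\beta\to1$, we have $\Gamma_\infty(\beta)\sim12(1-\beta)$ and $\Gamma_2(\beta)\sim1/\ln\frac1{1-\beta}$.*

*(d) A positive profile $u^\star$ attains $\Gamma_q(\beta)$, with $A(u^\star)=\beta B(u^\star)$ if $\beta\ge\beta_q$. Moreover, there is a $\kappa\in[0,1)$ such that every $q$-profile satisfies*
$$A(u)-\kappa\beta B(u)\le(1-\kappa)\sqrt{\Gamma_q(\beta)}. \tag{6}$$

The proof is in Appendix B. We can now state the main result. Let *class $\infty$* contain all instances, and let *class $2$* contain those whose power region is a simplex.

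**Theorem 1:** *Fix $q\in\{2,\infty\}$, $\beta\in(0,1)$, and $\epsilon_0>0$.*

*(a) Every instance of class $q$ satisfies*
$$\mathrm{OPT}(\beta\delta)\ge\Gamma_q(\beta)\,\mathrm{SDR}(\delta).$$
*If $Q$ is given by LMIs, a $(\beta,\Gamma_q(\beta)-\epsilon_0)$-approximate beamformer can be found in randomized polynomial time.*

*(b) Some instance of class $q$ satisfies $\mathrm{OPT}(\beta\delta)<(\Gamma_q(\beta)+\epsilon_0)\,\mathrm{SDR}(\delta)$.*

*(c) Finding a $(\beta,\Gamma_q(\beta)+\epsilon_0)$-approximate beamformer in class $q$ is NP-hard.*

*Parts (b) and (c) hold with $\bar{\mathbf h}=\mathbf 1$ and, for $q=\infty$, with $Q$ a cube.*

### C. Attaining the Trade-Off

Algorithm 1 samples a direction from $\mathbf X$, whereas the usual randomization samples a beamformer from $\mathbf W$. It aligns all relays along the sampled direction and sets their amplitudes by a profile.

**Algorithm 1** Rounding with a Positive $q$-Profile $u$

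1. Take an admissible triple $(\mathbf p,\mathbf X,\mathbf r)$ with $\ell_\delta(\mathbf r)>0$, and draw $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf X)$.
2. If $r_n=0$, set $w_n=0$. Otherwise, put $s_n=(\mathbf a_n^H\mathbf X\mathbf a_n)^{1/2}$ and $G_n=|\boldsymbol\xi^H\mathbf a_n|/s_n$, and set
$$w_n=\frac{r_n}{s_n}\,u(G_n)\exp\big(-\mathrm i\arg(\bar h_n\boldsymbol\xi^H\mathbf a_n)\big).$$
3. If $q=2$, rescale $\mathbf w$ to meet the linear budget with equality.

**Proposition 3:** *Consider an instance of class $q$, and suppose that $A(u)\ge\beta B(u)$. The output of Algorithm 1 is almost surely feasible. The event*
$$\gamma_{\beta\delta}(\mathbf w)\ge\beta^2B(u)^2\,\ell_\delta(\mathbf r)^2/D(\mathbf p)$$
*has positive probability, and this probability is at least $(A(u)/B(u)-\beta)^2$.*

We prove this in Appendix C. To deduce Theorem 1(a), we may assume $\mathrm{SDR}(\delta)>0$. We may also assume $\beta\ge\beta_q$, since a guarantee on one ball holds on every smaller ball. An optimal triple and $u=u^\star$ then give the stated inequality.

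For the algorithmic claim, let $u^\circ$ be the optimal profile for some $\beta^\circ\in(\beta,1)$, and put $u=(1-\lambda)u^\star+\lambda u^\circ$. Since $A$ is linear and $B$ is convex, $A(u)>\beta B(u)$ for $\lambda\in(0,1]$. Also, $\beta^2B(u)^2\to\Gamma_q(\beta)$ as $\lambda\to0$. Thus, for a small fixed $\lambda$, each trial succeeds with a probability bounded below in terms of $\beta$ and $\epsilon_0$ alone. We repeat the trials and keep the best output, evaluating $\gamma_{\beta\delta}$ by convex quadratic minimization over a ball.

### D. Matching Lower Bounds

*1) A Common Test Instance:* Both lower bounds use networks in which every direction produces gains that are, approximately, no better than Rayleigh gains.

**Definition 3:** *The family $(\mathbf a_n)_{n=1}^N$ is $\epsilon$-Rayleigh if the following holds for every $\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le1$. A uniformly random index $n$ can be coupled with $G$ and with a variable $\sigma\ge0$ independent of $G$ so that*
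$$\mathbb E\sigma^2\le1,\qquad \Pr\big(|\boldsymbol\xi^H\mathbf a_n|>\sigma G+\epsilon\big)\le\epsilon^2.$$

Take $\kappa$ from (6), and choose rationals $\theta\in(\kappa,1)$ and $0<\epsilon\le(\theta-\kappa)\beta$. The *test instance* of a family $(\mathbf a_n)$ has
$$\bar{\mathbf h}=\mathbf 1,\qquad\delta=\theta\sqrt N,\qquad p_0=\epsilon/(1+\operatorname{Tr}\mathbf S).$$
Its region is $[0,p_0]^N$ if $q=\infty$, and $\{\mathbf p\ge\mathbf 0:\sum_np_n\le Np_0\}$ if $q=2$.

**Proposition 4:** *If $(\mathbf a_n)$ is $\epsilon$-Rayleigh, its test instance satisfies*
$$\mathrm{OPT}(\beta\delta)\le N^2p_0\Big((1-\kappa)\sqrt{\Gamma_q(\beta)}+\epsilon\Big)^2. \tag{7}$$
*For any family, if some $\mathbf X\succeq\mathbf 0$ has $\operatorname{Tr}\mathbf X\le1$ and $\mathbf a_n^H\mathbf X\mathbf a_n=1$ for all $n$, then*
$$\mathrm{SDR}(\delta)\ge N^2p_0(1-\theta)^2/(1+\epsilon). \tag{8}$$
*If this $\mathbf X$ has rank one, then (8) also holds for $\mathrm{OPT}(\delta)$.*

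Appendix D gives the proof. Let $\theta\downarrow\kappa$, which forces $\epsilon\downarrow0$. The ratio of the right-hand sides of (7) and (8) then tends to $\Gamma_q(\beta)$. We fix $\theta$ and $\epsilon$ so that this ratio is below $\Gamma_q(\beta)+\epsilon_0$.

*2) Two Constructions:* A label cover instance consists of a regular graph $(V,E)$ and maps $\pi_{ev}:[R]\to[R']$, one for each edge $e$ and endpoint $v$. A labeling $\lambda:V\to[R]$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(\lambda(v))=\pi_{ev'}(\lambda(v'))$. We use the following known result.

**Lemma 1 (Smooth Label Cover [13], as in [10, Theorem 2.1]):** *For all $\zeta,\mu>0$, there are integers $R,R',t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish fully satisfiable instances (YES) from those in which every labeling satisfies less than a $\zeta$-fraction of the edges (NO). This holds for instances with the following properties.*

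- *For each $v$ and $i\ne i'$, at most a $\mu$-fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
- *Every preimage $\pi_{ev}^{-1}(j)$ has at most $t$ elements.*
- *Every set of $\omega|V|$ vertices spans at least $\omega^2|E|/2$ edges.*

**Proposition 5:** *Fix $\epsilon\in(0,1)$.*

*(a) For some $d$, there is an $\epsilon$-Rayleigh family in $\mathbb C^d$ with $\|\mathbf a_n\|^2=d$ for all $n$.*

*(b) For suitable $\zeta$ and $\mu$, a polynomial-time map sends each instance of Lemma 1 to the Gram matrix $\mathbf S$ of a family $(\mathbf a_n)$. In the YES case, some unit vector $\boldsymbol\xi$ has $|\boldsymbol\xi^H\mathbf a_n|=1$ for all $n$. In the NO case, the family is $\epsilon$-Rayleigh.*

The constructions are in Appendix E. Theorem 1(b) follows from Propositions 4 and 5(a) with $\mathbf X=\mathbf I/d$.

For Theorem 1(c), form the test instance of the family in Proposition 5(b). In the YES case, (8) bounds $\mathrm{OPT}(\delta)$ from below. Hence a $(\beta,\Gamma_q(\beta)+\epsilon_0)$-approximate beamformer has $\gamma_{\beta\delta}(\mathbf w)$ above the right-hand side of (7) by a fixed factor. In the NO case, no feasible beamformer exceeds that value. Evaluating $\gamma_{\beta\delta}(\mathbf w)$ therefore separates the two cases, which completes the proof of Theorem 1.

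### E. Robustness at the Full Radius

We now return to $\beta=1$ and to the constraints exactly as posed in [1].

**Proposition 6:** *Fix $\Gamma>0$ and $\delta_0>0$. It is NP-hard to maximize (1) subject to (2a) within the factor $\Gamma$, even when $\delta/\|\bar{\mathbf h}\|\le\delta_0$.*

To prove this, choose $\beta<1$ with $\Gamma_2(\beta)<\Gamma/2$. Start from a test instance for $q=2$, and put $\bar p=Np_0$. Add a relay with $\mathbf a_{N+1}=\mathbf 0$ and with $\bar h_{N+1}$ large enough that $\delta/\|\bar{\mathbf h}\|\le\delta_0$. This does not affect (1).

Next, scale $\bar{\mathbf h}$ and $\delta$ by a common factor so that $\|\bar{\mathbf h}\|+\delta\le1$. All SNRs change by a common factor. The region (2a) now lies between the simplices $\sum_np_n\le\bar p/2$ and $\sum_np_n\le\bar p$. Halving all powers reduces (1) by at most a factor of two. A $\Gamma$-approximation for the new instance thus gives a $(\beta,\Gamma/2)$-approximation for the test instance, and Theorem 1(c) applies.

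Since (1) and (2a) involve the second hop only through $\mathbf S$, the hardness persists even if its distribution is known exactly.

The size of the relaxation gap is controlled by the number of relays that the error can silence simultaneously:
$$m=\max\Big\{|I|:\sum_{n\in I}|\bar h_n|^2\le\delta^2\Big\}.$$

**Proposition 7:**

*(a) Every instance satisfies $\mathrm{SDR}(\delta)\le16(m+6)\,\mathrm{OPT}(\delta)$.*

*(b) Let $\bar{\mathbf h}=\mathbf 1$ and $0\le\delta<\sqrt N$, so that $m=\lfloor\delta^2\rfloor$. There are a budget $\bar p$ and a matrix $\mathbf S$ of rank at most two such that, under (2a) alone,*
$$\mathrm{SDR}(\delta)\ge\frac{m+1}{200}\,\mathrm{OPT}(\delta)>0.$$

*(c) If $N\le3$, then $\mathrm{SDR}(\delta)=\mathrm{OPT}(\delta)$.*

See Appendix F for the proof. With equal first-hop gains, the worst-case gap is therefore $\Theta(1+N\delta^2/\|\bar{\mathbf h}\|^2)$. For any fixed normalized error in $(0,1)$, it grows linearly with the number of relays.

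## IV. NUMERICAL ILLUSTRATIONS

### A. Values of the Trade-Off Curves

Table I evaluates (4) and (5); no simulation is involved. Under general constraints, giving up about 11.4% of the radius limits the loss to 1.05 dB. Giving up about 1.9% raises the unavoidable worst-case loss to 6.7 dB. Under one linear budget, giving up about 29.3% removes the loss entirely.

TABLE I: Points on the two curves

| $\tau$ | $\beta$ | $\Gamma_\infty(\beta)$ | $s$ | $\beta$ | $\Gamma_2(\beta)$ |
|---|---|---|---|---|---|
| $\infty$ | 0.886 | 0.785 | $\infty$ | 0.707 | 1.000 |
| 1 | 0.939 | 0.558 | 1 | 0.879 | 0.846 |
| 0.5 | 0.981 | 0.213 | 0.1 | 0.971 | 0.524 |
| 0.25 | 0.995 | 0.060 | 0.01 | 0.996 | 0.295 |

### B. Four Relays Can Violate the $\pi/4$ Bound

The Bloch map sends unit vectors $\boldsymbol\xi\in\mathbb C^2$ onto unit vectors $\hat{\boldsymbol\xi}\in\mathbb R^3$ so that
$$|\boldsymbol\xi^H\mathbf a|^2=(1+\hat{\boldsymbol\xi}^T\hat{\mathbf a})/2. \tag{9}$$
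Let $\hat{\mathbf a}_1,\dots,\hat{\mathbf a}_4$ form a regular tetrahedron. Its inradius is $1/3$, so every unit $\boldsymbol\xi$ has $|\boldsymbol\xi^H\mathbf a_n|^2\le1/3$ for some $n$.

Take $\bar{\mathbf h}=\mathbf 1$, $Q=[0,p_0]^4$, and $\delta^2=4-s$ with $s\in(0,1]$. Apply Proposition 1, using $\mathbf X=\mathbf I/2$ for the relaxation and inequality (11) of Appendix F for the optimum. This gives
$$\frac{\mathrm{SDR}(\delta)}{\mathrm{OPT}(\delta)}\ge\frac{3}{2(1+4p_0)}\left(\frac{4-2\sqrt{4-s}}{1-\sqrt{1-s}}\right)^2.$$
As $s,p_0\to0$, the right-hand side tends to $3/2$, which exceeds $4/\pi$.

## V. CONCLUSION

A norm-bounded first-hop error makes the relay beamforming problem of [1] NP-hard to approximate within any constant. A constant guarantee returns when the SNR is protected on a smaller ball, and we determined the best constant for every reduction of the radius. The lower bounds are worst-case statements and do not describe typical fading channels. The efficient algorithm needs an LMI description of the power region, so it does not remove the loss from replacing (2b) by a surrogate. We leave open whether an efficient method can improve on the factor $O(m+1)$ at the full radius.

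## APPENDIX

### A. Proof of Proposition 1

Let $\mathbf W\ne\mathbf 0$ be feasible, with rank $k$ and diagonal $\mathbf p$. Write $W_{jn}=\mathbf w_j^H\mathbf w_n$ with $\mathbf w_n\in\mathbb C^k$, and let $\mathbf T$ have columns $\mathbf w_n\otimes\mathbf a_n$. Then $\mathbf T^H\mathbf T=\mathbf W\circ\mathbf S$. The minimax theorem, applied to $\operatorname{Re}\mathbf y^H\mathbf T\mathbf h$ on two balls, gives
$$\min_{\mathbf h\in\mathbb U_\delta}\|\mathbf T\mathbf h\|=\max_{\|\mathbf y\|\le1}\big(\operatorname{Re}\mathbf y^H\mathbf T\bar{\mathbf h}-\delta\|\mathbf T^H\mathbf y\|\big). \tag{10}$$
Split a maximizer into blocks $\mathbf y_1,\dots,\mathbf y_k\in\mathbb C^d$. Put $\mathbf X=\sum_j\mathbf y_j\mathbf y_j^H$ and $r_n=|\mathbf y^H(\mathbf w_n\otimes\mathbf a_n)|$. By the Cauchy–Schwarz inequality, $(\mathbf p,\mathbf X,\mathbf r)$ is admissible. Moreover, $\operatorname{rank}\mathbf X\le k$, and (10) is at most $\ell_\delta(\mathbf r)$.

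Conversely, take an admissible triple with $\ell_\delta(\mathbf r)>0$. Write $\mathbf X=\sum_{j=1}^k\mathbf y_j\mathbf y_j^H$ with $k=\operatorname{rank}\mathbf X$, and put $\mathbf t_n=(\mathbf y_j^H\mathbf a_n)_{j\le k}$. Set $\mathbf w_n=\mathbf 0$ if $r_n=0$, and otherwise
$$\mathbf w_n=r_ne^{-\mathrm i\arg\bar h_n}\,\mathbf t_n^*/\|\mathbf t_n\|^2.$$
Then $\|\mathbf w_n\|^2\le p_n$. The Gram matrix $\mathbf W$ is therefore feasible, has rank at most $k$, and satisfies $D(\operatorname{diag}\mathbf W)\le D(\mathbf p)$. Since $\mathbf y^H(\mathbf w_n\otimes\mathbf a_n)=r_ne^{-\mathrm i\arg\bar h_n}$, the value (10) is at least $\ell_\delta(\mathbf r)$. The value zero is attainable in both problems, so the two claims follow. ∎

### B. Proof of Proposition 2

Suppose first that $\beta\le\beta_q$. For $q=\infty$, every profile has $A(u)\le\mathbb EG=\sqrt\pi/2$. Equality holds for $u^\star=1$, which has $B(u^\star)=1$. For $q=2$, every profile has $A(u)\le\|G\|_2=1$. Equality holds for $u^\star(x)=x$, which has $B(u^\star)=\sqrt2$. This proves the claims in this range, with $\kappa=0$.

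Now let $\beta>\beta_q$. Define $u^\star$ through $\psi^\star=Gu^\star(G)$, where
$$\psi^\star=\min(G,\tau)\quad(q=\infty),\qquad \psi^\star=\frac{\tau G^2}{G^2+s}\quad(q=2).$$
For $q=\infty$, the free parameter is $\tau$. For $q=2$, it is $s$, and $\tau$ is fixed by $\|u^\star(G)\|_2=1$. Write $A^\star=A(u^\star)$ and $B^\star=B(u^\star)$.

The ratio $A^\star/B^\star$ is continuous in the free parameter and is less than $1$. It tends to $1$ as the parameter tends to $0$, and to $\beta_q$ as the parameter tends to infinity. We can thus choose the parameter so that $A^\star=\beta B^\star$. Put
$$\kappa=\frac{B^\star}{\beta\tau}=\frac{\mathbb E[(\psi^\star)^2]}{\tau\,\mathbb E\psi^\star}.$$
We have $\kappa\in(0,1)$, because $0<\psi^\star\le\tau$ and $\psi^\star$ is not constant.

For any profile $u$, let $\psi=Gu(G)$. The Cauchy–Schwarz inequality gives $B(u)\ge\mathbb E[\psi\psi^\star]/B^\star$, so
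$$A(u)-\kappa\beta B(u)\le\mathbb E[\psi(1-\psi^\star/\tau)].$$
The right-hand side is maximized by $u=u^\star$:

- For $q=\infty$, the weight $1-\psi^\star/\tau$ is nonnegative and vanishes unless $G<\tau$. On that event, $\psi\le G=\psi^\star$.
- For $q=2$, the right-hand side equals $(s/\tau)\,\mathbb E[u(G)u^\star(G)]$. This is at most $s/\tau$, with equality for $u=u^\star$.

The maximum is $A^\star-(B^\star)^2/\tau=(1-\kappa)A^\star$. If $A(u)\ge\beta B(u)$, it follows that $A(u)\le A^\star$. Hence $\Gamma_q(\beta)=(A^\star)^2$, and (d) holds.

For $q=\infty$, we have $A^\star=\int_0^\tau e^{-x^2}dx$ and $(B^\star)^2=1-e^{-\tau^2}$, which gives (4). For $q=2$, we have $\mathbb E(G^2+s)^{-1}=J$ and, by parts, $\mathbb E(G^2+s)^{-2}=1/s-J$. Consequently,
$$A^\star=\tau(1-sJ),\qquad (B^\star)^2=\tau^2\big(1+s-s(2+s)J\big),\qquad\tau^{-2}=(1+s)J-1,$$
which gives (5).

Finally, $\beta\to1$ forces the free parameter to tend to $0$. For $q=\infty$, we get $1-\beta\sim\tau^2/12$ and $\Gamma_\infty\sim\tau^2$. For $q=2$, we get $J\sim\ln(1/s)$, $1-\beta^2\sim s$, and $\Gamma_2\sim1/J$. This proves (c). ∎

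### C. Proof of Proposition 3

We omit the indices with $r_n=0$ and abbreviate $A=A(u)$ and $B=B(u)$. Each $G_n$ has the law of $G$. After Step 2, we have $|w_n|^2\le p_nu(G_n)^2$.

If $q=\infty$, then $|w_n|^2\le p_n$, so $\mathbf w$ is feasible. In this case, put $D'=D(\mathbf p)$. If $q=2$, put $D'=\sum_n(c_n+S_{nn})|w_n|^2$, computed before rescaling. In both cases, $\mathbb ED'\le D(\mathbf p)$, and the SNR of the output is at least the signal power after Step 2 divided by $D'$.

Let $r_n'=r_nG_nu(G_n)$. By the choice of phases, every $\mathbf h\in\mathbb U_{\beta\delta}$ satisfies
$$\|\boldsymbol\xi\|\,\Big\|\sum_nw_nh_n\mathbf a_n\Big\|\ge\operatorname{Re}\sum_nw_nh_n\,\boldsymbol\xi^H\mathbf a_n\ge\ell_{\beta\delta}(\mathbf r').$$
The required event therefore occurs whenever
$$Z=\ell_{\beta\delta}(\mathbf r')-\beta B\,\ell_\delta(\mathbf r)\,\|\boldsymbol\xi\|\sqrt{D'/D(\mathbf p)}$$
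is nonnegative, apart from a null set.

Put $L=\sum_n|\bar h_n|r_n>0$ and $Y=\sum_n|\bar h_n|r_n'$. Then $\mathbb EY=AL$, and Jensen's inequality gives $\mathbb E\|\mathbf r'\|\le B\|\mathbf r\|$. Since $\mathbb E\|\boldsymbol\xi\|^2\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\big[\|\boldsymbol\xi\|\sqrt{D'/D(\mathbf p)}\big]\le1$. Hence
$$\mathbb EZ\ge AL-\beta\delta B\|\mathbf r\|-\beta B(L-\delta\|\mathbf r\|)=(A-\beta B)L\ge0.$$
In particular, $\Pr(Z\ge0)>0$. Moreover, $Z\le Y$, and Minkowski's inequality gives $\|Y\|_2\le BL$. Thus
$$(A-\beta B)L\le\mathbb E[Y\mathbf 1_{\{Z\ge0\}}]\le BL\sqrt{\Pr(Z\ge0)},$$
which is the stated probability bound. ∎

### D. Proof of Proposition 4

For (8), apply Proposition 1 to the triple $(p_0\mathbf 1,\mathbf X,\sqrt{p_0}\,\mathbf 1)$, noting that $D(p_0\mathbf 1)\le1+\epsilon$.

For (7), take an admissible triple with $\mathbf X=\boldsymbol\xi\boldsymbol\xi^H$, and put $x_n=|\boldsymbol\xi^H\mathbf a_n|$. Write $r_n=\sqrt{p_0}\,\rho_nx_n$ with $0\le\rho_n\le\sqrt{p_n/p_0}$. Under the coupling of Definition 3, regard $x=x_n$, $\rho=\rho_n$, and $y=\rho x$ as random variables. The choice of $Q$ gives $\|\rho\|_q\le1$, and
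$$\ell_{\beta\delta}(\mathbf r)=N\sqrt{p_0}\,\big(\mathbb Ey-\theta\beta\|y\|_2\big).$$

Let $\tilde y=\rho\min(x,\sigma G)$. We have $y\le\tilde y+\epsilon\rho$ outside an event of probability at most $\epsilon^2$. Applying the Cauchy–Schwarz inequality on that event, we obtain
$$\mathbb Ey\le\mathbb E\tilde y+\epsilon+\epsilon\|y\|_2.$$

Define $u(G)=\mathbb E[\tilde y\mid G]/G$. Since $\sigma$ is independent of $G$ and $\mathbb E\sigma^2\le1$,
$$0\le u(G)\le\mathbb E[\rho\sigma\mid G]\le\mathbb E[\rho^2\mid G]^{1/2}.$$
Hence $\|u(G)\|_q\le1$ for either value of $q$. Also, $A(u)=\mathbb E\tilde y$ and $B(u)\le\|\tilde y\|_2\le\|y\|_2$, so $u$ is a $q$-profile. Using $\theta\beta-\epsilon\ge\kappa\beta$ and then (6), we get
$$\mathbb Ey-\theta\beta\|y\|_2\le A(u)-\kappa\beta B(u)+\epsilon\le(1-\kappa)\sqrt{\Gamma_q(\beta)}+\epsilon.$$
As $D(\mathbf p)\ge1$, Proposition 1 yields (7). ∎

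### E. Proof of Proposition 5

*Part (a).* We discretize the classical spherical example for the constant $\pi/4$. Let $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_d)$ and $\mathbf a=\sqrt d\,\mathbf g/\|\mathbf g\|$. For $0<\|\boldsymbol\xi\|\le1$, put $G=|\boldsymbol\xi^H\mathbf g|/\|\boldsymbol\xi\|$. Then
$$|\boldsymbol\xi^H\mathbf a|-G\le G\big(\sqrt d/\|\mathbf g\|-1\big).$$
The law of the right-hand side does not depend on $\boldsymbol\xi$, and it tends to zero in probability as $d\to\infty$. Choose $d$ so that it exceeds $\epsilon/2$ with probability at most $\epsilon^2/2$.

Round $\mathbf a$ to a finite $(\epsilon/2)$-net of the sphere of radius $\sqrt d$. Change the resulting law by at most $\epsilon^2/2$ in total variation so that its probabilities become rational. The new law is uniform on a finite list with repetitions. This list is $\epsilon$-Rayleigh with $\sigma=1$.

*Part (b): construction.* As in [10], let $\mathcal H$ be the space of all $\mathbf b=(\mathbf b_v)_{v\in V}$, with $\mathbf b_v\in\mathbb C^R$, such that
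$$\sum_{i\in\pi_{ev}^{-1}(j)}b_v(i)=\sum_{i\in\pi_{ev'}^{-1}(j)}b_{v'}(i)\qquad\text{for all }e=\{v,v'\}\in E,\ j\in[R'].$$
Use one relay for each pair $(v,\mathbf z)\in V\times\{\pm1,\pm\mathrm i\}^R$, so that $N=4^R|V|$. Define $\mathbf x_{\mathbf b}\in\mathbb C^N$ by $x_{\mathbf b}(v,\mathbf z)=\sum_ib_v(i)z_i$. Then $\|\mathbf x_{\mathbf b}\|^2=N\,\mathbb E_v\|\mathbf b_v\|^2$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto $\{\mathbf x_{\mathbf b}:\mathbf b\in\mathcal H\}$. Its entries have rational real and imaginary parts and are computable in polynomial time. Let the $\mathbf a_n$ be the columns of $\sqrt N\,\boldsymbol\Pi$, so that $\mathbf S=N\boldsymbol\Pi$. For $\|\boldsymbol\xi\|\le1$, the vector $(\mathbf a_n^H\boldsymbol\xi)_n$ equals $\mathbf x_{\mathbf b}$ for some $\mathbf b\in\mathcal H$ with $\mathbb E_v\|\mathbf b_v\|^2\le1$.

In the YES case, let $\mathbf b_v$ be the standard basis vector indexed by the label of $v$. Then $\mathbf b\in\mathcal H$, and every entry of $\mathbf x_{\mathbf b}$ has modulus one. The vector $\boldsymbol\xi=\mathbf x_{\mathbf b}/\sqrt N$ is as required.

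*Choice of parameters.* Put $M=2/\epsilon$ and $\omega=\epsilon^2/4$. There is a $\nu>0$, depending only on $\epsilon$, with the following property. For any vector $\mathbf f$ of any length with $\|\mathbf f\|\le M$ and $\max_i|f_i|\le\nu$, independent uniform $z_i\in\{\pm1,\pm\mathrm i\}$ can be coupled with $G$ so that
$$\Pr\Big(\Big|\sum_if_iz_i\Big|>\|\mathbf f\|G+\epsilon\Big)\le\epsilon^2/2.$$
Otherwise, there is a sequence of counterexamples with $\max_i|f_i|\to0$ and $\|\mathbf f\|\to\sigma_0$. Since $\mathbb Ez_i=\mathbb Ez_i^2=0$, Lindeberg's central limit theorem shows that $|\sum_if_iz_i|$ converges in law to $\sigma_0G$. Under the quantile coupling, it converges almost surely, which is a contradiction.

Put $k_0=4M^2/\nu^2$ and $\zeta=\omega^2/(4k_0^2)$. Take $t=t(\zeta)$ from Lemma 1, and then put $\mu=\omega^2/(64t^4k_0^2)$.

*The NO case.* Fix $\mathbf b\in\mathcal H$ with $\mathbb E_v\|\mathbf b_v\|^2\le1$, and let
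$$V_0=\{v:\|\mathbf b_v\|\le M,\ \max_i|b_v(i)|>\nu\}.$$
We claim that $|V_0|<\omega|V|$. The argument is the decoding step of [10], adapted to our parameters.

Suppose that $|V_0|\ge\omega|V|$. For $v\in V_0$, define
$$I_v=\{i:|b_v(i)|\ge\nu/2\},\qquad J_v=\{i:|b_v(i)|\ge\nu/(4t)\}.$$
Then $1\le|I_v|\le k_0$ and $|J_v|\le4t^2k_0$. By a union bound over pairs, $\pi_{ev}$ fails to be injective on $J_v$ for at most a fraction $8\mu t^4k_0^2$ of the edges at $v$. Over all $v\in V_0$, this affects at most $16\mu t^4k_0^2|E|=\omega^2|E|/4$ edges. Since $V_0$ spans at least $\omega^2|E|/2$ edges, at least $\omega^2|E|/4$ of them have injective maps at both ends.

Take such an edge $e=\{v,v'\}$. Choose $i$ with $|b_v(i)|>\nu$, and put $j=\pi_{ev}(i)$. The other elements of $\pi_{ev}^{-1}(j)$ lie outside $J_v$. Hence the two equal sums in the constraint for $(e,j)$ have modulus at least $3\nu/4$. At $v'$, the terms outside $J_{v'}$ contribute at most $\nu/4$, and at most one term lies in $J_{v'}$. Thus some $i'\in I_{v'}$ has $\pi_{ev'}(i')=j$.

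Label each $v\in V_0$ independently and uniformly from $I_v$. Each edge above is satisfied with probability at least $k_0^{-2}$. Some labeling therefore satisfies at least a $\zeta$-fraction of all edges. This contradiction proves the claim.

By Markov's inequality, at most a fraction $\epsilon^2/4$ of the vertices have $\|\mathbf b_v\|>M$. Draw $v$ uniformly, and put $\sigma=\|\mathbf b_v\|$. If $\|\mathbf b_v\|\le M$ and $v\notin V_0$, couple $\mathbf z$ with $G$ as above, with $\mathbf f=\mathbf b_v$. Otherwise, draw them independently. The conditional law of $G$ is the same for every $v$, so $G$ is independent of $\sigma$. The total failure probability is at most $\epsilon^2/4+\epsilon^2/4+\epsilon^2/2=\epsilon^2$. The family is therefore $\epsilon$-Rayleigh. ∎

### F. Proof of Proposition 7

*Part (a).* We use a small-ball estimate as in [12], but take the union bound over only $O(m+1)$ relays. Assume $\mathrm{SDR}(\delta)>0$, take an optimal triple, and omit the indices with $r_n=0$. Put
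$$\Delta_n=\delta r_n/\|\mathbf r\|,\qquad I=\{n:|\bar h_n|<2\Delta_n\}.$$
Then $\sum_{n\in I}|\bar h_n|^2\le4\delta^2$. Any $m+1$ relays contribute more than $\delta^2$ to this sum, so $|I|\le4m+3$.

For $\mathbf y\ge\mathbf 0$, the bound $2\|\mathbf r\|\|\mathbf r\circ\mathbf y\|\le\|\mathbf r\|^2+\|\mathbf r\circ\mathbf y\|^2$ gives
$$\ell_\delta(\mathbf r\circ\mathbf y)-\ell_\delta(\mathbf r)\ge\sum_nr_n\Big(|\bar h_n|(y_n-1)-\tfrac12\Delta_n(y_n^2-1)\Big).$$
Draw $\boldsymbol\xi$ and form $G_n$ as in Algorithm 1, and let $t=(8m+48)^{-1/2}$. Set $y_n=1$ on $I$. Outside $I$, set $y_n=2$ if $G_n\ge2t$, and $y_n=0$ otherwise.

Let $L'=\sum_{n\notin I}r_n|\bar h_n|$, and let $L''$ be the part of this sum with $y_n=0$. The last display is at least $(L'-L'')/4-L''$, which is nonnegative when $L''\le L'/5$. Since $\Pr(G<x)\le x^2$, the union bound and Markov's inequality give
$$\Pr(G_n<t\text{ for some }n\in I)\le(4m+3)t^2,$$
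$$\Pr(L''>L'/5)\le20t^2,\qquad\Pr(\|\boldsymbol\xi\|^2>2)\le1/2.$$
These bounds sum to $1-t^2$. When none of the three events occurs, the triple $(\mathbf p,\ \boldsymbol\xi\boldsymbol\xi^H/2,\ t\,\mathbf r\circ\mathbf y/\sqrt2)$ is admissible. Hence $\mathrm{OPT}(\delta)\ge(t^2/2)\,\mathrm{SDR}(\delta)$, which proves (a).

*Part (b).* Put $M=m+1\le N$ and $s=M-\delta^2\in(0,1]$. Every $\mathbf r\ge\mathbf 0$ supported on the first $M$ indices satisfies
$$\ell_\delta(\mathbf r)\le(1-\sqrt{1-s})\min_{n\le M}r_n\le s\min_{n\le M}r_n. \tag{11}$$
Indeed, let $\mathbf e$ have the entry $\sqrt{1-s}$ at a minimizing index, $1$ at the other indices up to $M$, and $0$ elsewhere. Then $\|\mathbf e\|=\delta$, so $\delta\|\mathbf r\|\ge\mathbf e^T\mathbf r$.

Choose $M$ points on the unit sphere of $\mathbb R^3$, each as far as possible from its predecessors. Let $\varphi$ be the angular covering radius of the resulting set. The points are pairwise at least $\varphi$ apart, so the open caps of radius $\varphi/2$ around them are disjoint. Comparing areas gives $M\sin^2(\varphi/4)\le1$.

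Let $\mathbf a_1,\dots,\mathbf a_M\in\mathbb C^2$ be unit vectors whose Bloch vectors are the antipodes of these points, and let $\mathbf a_n=\mathbf 0$ for $n>M$. By (9), every $\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le1$ satisfies
$$\min_{n\le M}|\boldsymbol\xi^H\mathbf a_n|^2\le\sin^2(\varphi/2)\le4/M.$$

Set $p_0=1/(4M)$ and $\bar p=5Mp_0$. Giving power $p_0$ to each of the first $M$ relays satisfies (2a), because $M+(\sqrt M+\delta)^2\le5M$. Take $\mathbf X=\mathbf I/2$ and $r_n=\sqrt{p_0/2}$ for $n\le M$. Since $M-\delta\sqrt M\ge s/2$, we get
$$\mathrm{SDR}(\delta)\ge\frac{p_0s^2}{8(1+Mp_0)}=\frac{p_0s^2}{10}.$$
On the other hand, (2a) forces $p_n\le\bar p/(1+(1+\delta)^2)\le5p_0$. Every admissible triple with $\operatorname{rank}\mathbf X\le1$ thus has $\min_{n\le M}r_n^2\le20p_0/M$. By (11), $\mathrm{OPT}(\delta)\le20p_0s^2/M$. Part (a) shows that $\mathrm{OPT}(\delta)>0$, and (b) follows.

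*Part (c).* We apply the standard rank reduction [14] to $\mathbf X$. Suppose that an optimal triple has $\mathbf X=\mathbf V\mathbf V^H$, where $\mathbf V$ has $k\ge2$ independent columns. The Hermitian $k\times k$ matrices form a real space of dimension $k^2>N$. Hence some Hermitian $\mathbf H\ne\mathbf 0$ satisfies $\mathbf a_n^H\mathbf V\mathbf H\mathbf V^H\mathbf a_n=0$ for all $n$.

Choose the sign of $\mathbf H$ so that $\operatorname{Tr}(\mathbf V\mathbf H\mathbf V^H)\le0$. Its least eigenvalue $\lambda$ is then negative. Replacing $\mathbf X$ by $\mathbf V(\mathbf I+\mathbf H/|\lambda|)\mathbf V^H$ preserves admissibility and lowers the rank. We repeat until the rank is at most one and apply Proposition 1. ∎

## REFERENCES

[1] S. Gong, S. X. Wu, A. M.-C. So, and X. Huang, "Distributionally robust collaborative beamforming in D2D relay networks with interference constraints," *IEEE Trans. Wireless Commun.*, vol. 16, no. 8, 2017.

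[2] V. Havary-Nassab, S. Shahbazpanahi, A. Grami, and Z.-Q. Luo, "Distributed beamforming for relay networks based on second-order statistics of the channel state information," *IEEE Trans. Signal Process.*, vol. 56, no. 9, 2008.

[3] J. Li, A. P. Petropulu, and H. V. Poor, "On cooperative beamforming based on second-order statistics of channel state information," arXiv:1005.5412, 2010.

[4] G. Zheng, K.-K. Wong, A. Paulraj, and B. Ottersten, "Robust collaborative-relay beamforming," *IEEE Trans. Signal Process.*, vol. 57, no. 8, 2009.

[5] S. X. Wu, X. Ni, and A. M.-C. So, "A polynomial optimization approach for the robust beamforming design in a device-to-device two-hop one-way relay network," in *Proc. IEEE ICASSP*, 2016.

[6] S. X. Wu, S. X.-Y. Ni, J. Li, and A. M.-C. So, "Quartic perturbation-based outage-constrained robust design in two-hop one-way relay networks," arXiv:2101.06907, 2021.

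[7] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended matrix cube theorems with applications to $\mu$-theory in control," *Math. Oper. Res.*, vol. 28, no. 3, 2003.

[8] S. Zhang and Y. Huang, "Complex quadratic optimization and semidefinite programming," *SIAM J. Optim.*, vol. 16, no. 3, 2006.

[9] A. M.-C. So, J. Zhang, and Y. Ye, "On approximating complex quadratic optimization problems via semidefinite programming relaxations," *Math. Program.*, vol. 110, 2007.

[10] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, vol. 13, 2017. Theorem numbering follows arXiv:1412.4413.

[11] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, "Inapproximability of matrix $p\to q$ norms," arXiv:1802.07425, 2018.

[12] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, no. 1, 2007.

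[13] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Trans. Algorithms*, vol. 12, no. 1, 2016.

[14] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, 2010.
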